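# Median Aggregation in Adversarial Settings: The Price of a Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Byzantine gradient descent method of Chen, Su and Xu splits $N$ samples into $k=\Theta(q)$ batches and takes the geometric median of the batch gradients. With $q$ faulty machines, its error in dimension $d$ is $O(\sqrt{dq/N})$. We ask how much of the factor $\sqrt q$ a better median can remove.

In each of $T$ rounds, every batch encodes its data in dimension at most $D$. Up to $q$ messages are replaced arbitrarily, and the server retains only their median under a norm. Encodings and norms may be chosen adaptively. Suppose that $d$ and $k$ are large, $N/k\ge d$, and $q/k$ is a fixed constant at most $1/100$.

For Gaussian linear regression, every such protocol has error $\Omega\big(\sqrt{dq/N}/(\log 2D+\sqrt{\log 2T})\big)$ when $q\ge C(D+\log T)$. For Euclidean norms, $D$ disappears from both the bound and the condition. The dependence on $D$ is sharp. For smooth strongly convex risks with sub-exponential gradients, and $d^{1.01}\le D\le\min\{cq,e^{\sqrt d}\}$, a suitable norm attains error $O(\sqrt{dq/N}/\log D)$ in logarithmically many rounds.

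The obstruction is the symmetry of the norm. On traceless symmetric matrices, the largest eigenvalue satisfies every other norm axiom. If medians under this function are also allowed, error $O(\sqrt{(q+d)\log d/N})$ is attainable for the same risks, with $D\le d^2$ and polylogarithmically many rounds, provided $N\ge C(q+d)\log d$.

## 1 Introduction

Chen, Su and Xu [CSX17] showed that the geometric median of batch gradients protects distributed gradient descent against Byzantine machines. Their error bound exceeds the fault-free rate $\sqrt{d/N}$ by a factor $\sqrt q$, which they suggested might be avoidable. Later work reduced it by replacing the median with spectral filtering [SX19].

The median itself leaves much room for design, however. The proof of the robustness lemma in [CSX17] uses only the triangle inequality, so it works in any normed space. One could change the norm, lift the gradients to a feature space, perform local computation, or adapt these choices to earlier rounds. This paper studies all of these options together.

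### 1.1 Learning Goals

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a general norm, with dual $\|\cdot\|_*$. Given $N$ i.i.d. samples, the goal is to estimate the minimizer $\theta^*\in\mathbb R^d$ of $F(\theta)=\mathbb E f(X,\theta)$. Our upper bounds use two assumptions.

**Assumption 1.** $F$ is $L$-strongly convex on $\mathbb R^d$ with $M$-Lipschitz gradient, and $|\theta^*|\le R$.

**Assumption 2.** For all $\theta$, all unit vectors $v$, and all $|t|\le1/\sigma$,
$$\mathbb E\exp\left(\frac{t\,\langle\nabla f(X,\theta)-\nabla F(\theta),v\rangle}{1+|\theta-\theta^*|}\right)\le e^{\sigma^2t^2/2}.$$

By convexity of the exponential, Assumption 2 follows from Assumptions 2 and 3 of [CSX17] imposed on $\mathbb R^d$, with $\sigma$ the largest of their four parameters.

We fix known constants $L\le1\le M$ and $\sigma\ge8$, and a known radius $R\ge1$. Constants $c,C$ may depend on $L,M,\sigma$.

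### 1.2 System Model

The machines form $k$ batches with $n=N/k$ samples each. A batch may be a single machine. **We assume $n\ge d$ throughout**, and write $\varepsilon=q/k$ with $q\ge1$.

As in [CSX17], the adversary knows the data and all random bits, and may choose new faulty machines in every round. One faulty machine can set the average of its batch to any value. We therefore let the adversary control the messages of $q$ batches per round.

A *gauge* is a convex, positively homogeneous function that is positive away from the origin. A norm is a gauge $\mathcal G$ with $\mathcal G(-z)=\mathcal G(z)$.

**Definition 1.** A *median protocol* with $T$ rounds and dimension $D$ has a shared random seed. Round $t$ proceeds as follows.

1. The seed and $y_1,\dots,y_{t-1}$ determine a real vector space of dimension at most $D$, a gauge $\mathcal G_t$ on it, and encodings $\varphi_{t,1},\dots,\varphi_{t,k}$.
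2. Batch $\ell$ applies $\varphi_{t,\ell}$ to its data to obtain $z_\ell$. The adversary replaces up to $q$ of these by arbitrary vectors of the space.
3. The server retains a minimizer $y_t$ of $\sum_\ell\mathcal G_t(z_\ell-y)$.

The output $\hat\theta$ is a function of the seed and $y_1,\dots,y_T$. All maps are measurable. The protocol is *symmetric* if every $\mathcal G_t$ is a norm.

Tie-breaking will not matter. Our attack makes the minimizer unique, and our upper bounds hold for every minimizer.

### 1.3 Existing Aggregation Rules

**Medians.** The algorithm of [CSX17] is a symmetric median protocol with $D=d$ and the Euclidean norm. The coordinate-wise median [YCRB18] uses the $\ell_1$ norm. Both rules are known to have bias growing with the dimension [DKK+16, LRV16].

**Filters.** Su and Xu [SX19] obtain error $O(\sqrt{(q+d)/N})$ when $N\gtrsim d^2$, up to logarithms. Their server inspects and discards individual messages, so it falls outside Definition 1. This rate is optimal when a constant fraction of the machines is faulty [YCRB18].

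### 1.4 Contributions

For this summary, let $\varepsilon\le1/100$ be fixed and let $d,k$ be large.

- **A lower bound for norms.** If $q\ge C(D+\log T)$, a symmetric median protocol improves on $\sqrt{dq/N}$ by at most a factor $O(\log 2D+\sqrt{\log 2T})$, already for Gaussian linear regression. For arbitrary norms, a restriction $D=O(q)$ is necessary in the general theorem (Remark 2).
- **A matching norm.** Under Assumptions 1–2, a gain of order $\log D$ is attainable for $d^{1.01}\le D\le\min\{cq,e^{\sqrt d}\}$.
- **An asymmetric median that escapes the bound.** Under Assumptions 1–2 and $N\ge C(q+d)\log d$, the gauge $\lambda_{\max}$ yields error $O(\sqrt{(q+d)\log d/N})$ with $D\le d^2$.

The attack behind the lower bound is simple. The faulty batches all report the median that the server would expect before seeing any data. We show that the actual median then equals this point exactly, in every round, so the server learns nothing.

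### 1.5 Outline

Section 2 states the algorithms and results, and Section 3 proves them. Section 4 treats linear regression. Sections 5 and 6 discuss related work and open questions. Standard auxiliary arguments are in the appendices.

## 2 Algorithms and Summary of Results

### 2.1 The Lower Bound

Two parameters describe a norm. It has *distortion at most $\beta$* if $|z|\le\|z\|\le\beta|z|$ in some linear coordinates. It has *fluctuation at most $\tau$* if
$$\mathbb E\Big\|\sum_{\ell=1}^k\pm w_\ell\Big\|_*\le\tau\sqrt k\qquad\text{whenever all }\|w_\ell\|_*\le1,$$
where the signs are independent and uniform. One can always take $\tau=\beta$, and John's theorem allows $\beta=\sqrt D$.

In a *Gaussian linear model*, the data of a batch are $(W,Y)$ with
$$Y=W\theta^*+\zeta,\qquad \zeta\sim N(0,I),\qquad \mathbb E\|W\|_{\rm op}\le2\sqrt n .$$
Here $W$ is independent of $\zeta$, and its law does not depend on $\theta^*$. Gaussian mean estimation is the case where $W$ stacks $n$ identity matrices.

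**Theorem 1.** *Consider a Gaussian linear model and a symmetric median protocol with $T$ rounds, whose norms have distortion at most $\beta$ and fluctuation at most $\tau$. Put $J=\lceil\log_2 2\beta\rceil$ and $u=\sqrt{2\log 8T}$. Suppose*
$$(4\tau+2u)\sqrt k<q<k. \tag{1}$$
*Then there are a parameter with $|\theta^*|\le\sqrt{d/n}$ and an attack on a fixed set of $q$ batches such that, with probability at least $1/2$,*
$$|\hat\theta-\theta^*|\ge\frac{q}{80(8J+u)}\sqrt{\frac d{kN}}. \tag{2}$$

**Remark 1.** Condition (1) is mild for many familiar norms. Euclidean norms have $\tau=\beta=1$ in every dimension. For $\ell_1$ one can take $\tau=\sqrt{2\log 2D}$. For $\ell_p$ with $2\le p<\infty$ one can take $\tau=k^{1/2-1/p}$, independently of $D$.

### 2.2 A Norm That Gains a Logarithm

Both upper bounds run gradient descent with a subroutine that estimates $\nabla F(\theta)$ from the average batch gradients $g_1(\theta),\dots,g_k(\theta)$. The first subroutine uses a parameter $\Lambda$, together with features and a norm constructed in Section 3.3.

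> **Algorithm 1: Lifted median**
>
> 1. Scale each $g_\ell$ to a vector $x_\ell$, typically of length at most 2.
> 2. Encode $x_\ell$ by features from which $e^{i\langle\xi,x_\ell\rangle}$ can be read linearly, up to error $\varepsilon$, for all $|\xi|\le\Lambda$.
> 3. Take the median under the norm of Lemma 6.
> 4. Return a mean consistent with the resulting estimate of the characteristic function.

**Theorem 2.** *Suppose Assumptions 1–2 hold, $4\mid k$, $\varepsilon\le1/100$, $q^2\ge Ckd\log d$, and $C\le\Lambda\le\sqrt{\varepsilon d}$. There is a symmetric median protocol with $D\le Cde^{5\Lambda}/\varepsilon^3$ and $T\le C\log(RN)$ such that, against every adversary, with probability at least $1-Te^{-d}$,*
$$|\hat\theta-\theta^*|\le\frac{Cq}{\Lambda}\sqrt{\frac d{kN}}.$$

### 2.3 The Largest-Eigenvalue Median

For a subspace $E$ of dimension at least 2, $\lambda_{\max}$ is a gauge on the traceless symmetric operators on $E$. Let $P_E$ denote orthogonal projection onto $E$.

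> **Algorithm 2: $\lambda_{\max}$-median**
>
> Start with $E=\mathbb R^d$ and $\hat g=0$. Repeat the following, with $r=\dim E$.
>
> 1. Compute the Euclidean geometric median $\nu\in E$ of the vectors $P_Eg_\ell$. If $r<4$, return $\hat g+\nu$.
> 2. Put $x_\ell=P_Eg_\ell-\nu$ and $z_\ell=x_\ell x_\ell^\top-(|x_\ell|^2/r)I_E$.
> 3. Compute a traceless minimizer $y$ of $\sum_\ell\lambda_{\max}(z_\ell-y)$.
> 4. Let $V$ be spanned by eigenvectors for the $\lfloor r/4\rfloor$ smallest eigenvalues of $y$. Add $P_V\nu$ to $\hat g$, and replace $E$ by $E\cap V^\perp$.

**Theorem 3.** *Suppose Assumptions 1–2 hold, $\varepsilon\le1/100$, $d,k\ge C$, and $N\ge C(k+d)\log d$. There is a median protocol using only Euclidean norms and $\lambda_{\max}$, with $D\le d^2$ and $T\le C\log d\,\log(RN)$, such that, against every adversary, with probability at least $1-Te^{-d}$,*
$$|\hat\theta-\theta^*|\le C\sqrt{\frac{(k+d)\log d}{N}}.$$

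## 3 Analysis

### 3.1 Proof of the Lower Bound

We begin with a deterministic condition under which the faulty batches dictate the median.

**Lemma 1.** *Suppose $q$ messages equal $y^\circ$, and let $H$ index the others. For $\ell\in H$, let $\psi_\ell$ be a subgradient of $\|\cdot\|$ at $z_\ell-y^\circ$. If $\|\sum_{\ell\in H}\psi_\ell\|_*<q$, then $y^\circ$ is the unique median.*

*Proof.* Moving from $y^\circ$ to $y\ne y^\circ$ increases the objective by at least
$$q\|y-y^\circ\|-\Big\langle\sum_{\ell\in H}\psi_\ell,\;y-y^\circ\Big\rangle>0.\qquad\square$$

Subgradients of a norm lie in the dual unit ball. We therefore need to bound how much the expectation of a function with values in that ball can depend on $\theta^*$.

Let $U_tg(x)=\mathbb E\,g(tx+\sqrt{1-t^2}\,Z)$, where $Z$ is standard Gaussian. The next lemma is a form of Pisier's $K$-convexity inequality [Pis80]. Appendix A gives a proof.

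**Lemma 2.** *Let the norm have distortion at most $\beta$, and let $X$ be standard Gaussian in any finite dimension. If $\|g\|_*\le1$ everywhere and $\mathbb Eg(X)=0$, then $\mathbb E\|U_tg(X)\|_*\le4Jt$ for $0\le t\le1$.*

**Lemma 3.** *In a Gaussian linear model, draw $\theta^*=sG/\sqrt n$ with $G\sim N(0,I_d)$. Suppose $\|\psi(W,Y)\|_*\le1$, and $\mathbb E\psi=0$ under the resulting marginal law. Then $b(G)=\mathbb E[\psi\mid G]$ satisfies*
$$\mathbb P\{\|b(G)\|_*>(16J+2u)s\}\le e^{-u^2/2}.$$

*Proof.* Condition on $W$ and put $A=sW/\sqrt n$. The vector $X=(I+AA^\top)^{-1/2}Y$ is standard Gaussian. Its cross-covariance with $G$ is $B=(I+AA^\top)^{-1/2}A$. Let $t=\|B\|_{\rm op}\le\min\{1,\|A\|_{\rm op}\}$. Write $\psi-\mathbb E[\psi\mid W]=g(X)$, so that $\|g\|_*\le2$.

If $t>0$, there is a standard Gaussian $X'$, jointly Gaussian with $G$, whose cross-covariance with $G$ is $B/t$. For an independent standard Gaussian $Z$, the pair $(G,\,tX'+\sqrt{1-t^2}Z)$ has the law of $(G,X)$. Hence $\mathbb E[g(X)\mid G]=\mathbb E[U_tg(X')\mid G]$. By Jensen's inequality and Lemma 2,
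$$\mathbb E\big\|\mathbb E[g(X)\mid G]\big\|_*\le8J\|A\|_{\rm op}.$$
This is trivial if $t=0$. Averaging over $W$ and using $\mathbb E\psi=0$ gives $\mathbb E\|b(G)\|_*\le16Js$.

The total variation distance between $N(Av,I)$ and $N(Av',I)$ is at most $|A(v-v')|/2$. Thus
$$\|b(v)-b(v')\|_*\le\mathbb E\|A\|_{\rm op}\,|v-v'|\le2s|v-v'|.$$
Gaussian concentration for Lipschitz functions completes the proof. $\square$

**Proof of Theorem 1.** Draw $\theta^*=sG/\sqrt n$, where
$$s=\frac{q}{k(32J+4u)}.$$
Fix the seed and a set $H$ of $k-q$ honest batches. Let $\mathcal D_\ell$ be the data of batch $\ell$. Let $\mathcal D$ have their common marginal law, with $G$ averaged out.

*Step 1: a reference transcript.* We define $y_1^\circ,\dots,y_T^\circ$ recursively. The earlier reference values determine a norm and encodings $\varphi_\ell$ for round $t$. Put
$$\Phi(y)=\sum_{\ell\in H}\mathbb E\big[\|\varphi_\ell(\mathcal D)-y\|-\|\varphi_\ell(\mathcal D)\|\big].$$
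This function is finite and convex. By dominated convergence, $\Phi(y)/\|y\|\to|H|$ as $\|y\|\to\infty$. Let $y_t^\circ$ be its minimizer of least Euclidean length.

There are measurable subgradients $\psi_{t,\ell}(\mathcal D)$ of the norm at $\varphi_\ell(\mathcal D)-y_t^\circ$ such that
$$\sum_{\ell\in H}\mathbb E\psi_{t,\ell}(\mathcal D)=0. \tag{3}$$
Indeed, as the selections vary, the left side ranges over a convex set, which is compact by weak compactness in $L^2$. Its support function at $a$ is the directional derivative $\Phi'(y_t^\circ;-a)\ge0$. The set therefore contains $0$.

The attack is to report $y_t^\circ$ from every faulty batch in round $t$.

*Step 2: the transcript is reproduced.* By (3), Lemma 3 applies to $k^{-1}\sum_{\ell\in H}\psi_{t,\ell}$. Except with probability $1/(8T)$,
$$\Big\|\sum_{\ell\in H}\mathbb E[\psi_{t,\ell}(\mathcal D_\ell)\mid G]\Big\|_*\le k(16J+2u)s=\frac q2 .$$
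Given $G$, the batches are independent. Symmetrization and the bounded differences inequality show that, except with probability $e^{-u^2/2}=1/(8T)$,
$$\Big\|\sum_{\ell\in H}\big(\psi_{t,\ell}(\mathcal D_\ell)-\mathbb E[\psi_{t,\ell}(\mathcal D_\ell)\mid G]\big)\Big\|_*\le(2\tau+u)\sqrt k<\frac q2 .$$
With probability at least $3/4$, both bounds hold for every $t$. On this event, Lemma 1 and induction give $y_t=y_t^\circ$ for every $t$. The output is then a point $\theta^\circ$ that depends only on the seed.

*Step 3: the reference output is inaccurate.* A ball of radius $\sqrt d/20$ has volume at most $(\sqrt{2\pi e}/20)^d$. Its standard Gaussian measure is thus at most $(\sqrt e/20)^d\le1/12$. Also, $\mathbb P\{|G|>4\sqrt d\}\le1/16$. Hence, with probability at least $3/4-1/12-1/16>1/2$,
$$|\theta^*|\le\sqrt{d/n}\qquad\text{and}\qquad|\hat\theta-\theta^*|\ge\frac s{20}\sqrt{d/n}.$$
The last quantity equals the right side of (2). Averaging over the seed and then fixing a suitable $\theta^*$ proves the theorem. $\square$

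### 3.2 Approximate Gradient Descent

The adversary can make the iterates depend on the data. We handle this by rounding them to a lattice.

Put $C_0=1+\log(17M/L)$. Call a subroutine *$(\delta,\Delta)$-accurate* if the following holds for every fixed input $(\theta,r)$ with $|\theta-\theta^*|\le r$. There is an event depending only on the data, of probability at least $1-e^{-C_0d}$, on which
$$|\hat g-\nabla F(\theta)|\le\delta r+\Delta$$
for every behavior of the adversary.

**Lemma 4.** *Suppose Assumption 1 holds and a $(\delta,\Delta)$-accurate subroutine with $\delta\le L/4$ is available. Then $T'=O(\log(2+R/\Delta))$ calls give error at most $4\Delta/L$, with probability at least $1-T'e^{-d}$.*

*Proof.* Let $a=L/M$, $r_t=(1-a/4)^tR$ and $\theta_0=0$. While $r_t>4\Delta/L$, call the subroutine on $(\theta_t,r_t)$. Obtain $\theta_{t+1}$ by rounding $\theta_t-\hat g/M$ to the lattice $\frac{ar_t}{2\sqrt d}\mathbb Z^d$.

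An exact gradient step of size $1/M$ contracts the distance to $\theta^*$ by a factor $1-a$. If $|\theta_t-\theta^*|\le r_t$ and the call is accurate, the gradient error adds at most $ar_t/2$ and rounding adds at most $ar_t/4$. Thus $|\theta_{t+1}-\theta^*|\le r_{t+1}$.

By comparing volumes, at most $(17/a)^d$ lattice points lie within $r_t$ of $\theta^*$. These sets are deterministic. A union bound over their points and over $t$ completes the proof. $\square$

For fixed $\theta$, define the normalized batch errors
$$Z_\ell=\frac{\sqrt n\,(g_\ell(\theta)-\nabla F(\theta))}{\sigma(1+|\theta-\theta^*|)}.$$
The following bounds are proved in Appendix B.

**Lemma 5.** *Under Assumption 2 and $n\ge d$:*

*(a) $\mathbb EZ_\ell=0$, $\mathbb EZ_\ell Z_\ell^\top\preceq I$, and $\mathbb P\{|Z_\ell|>8\sqrt d\}\le e^{-d}$.*

*(b) If $d,k\ge C$, then with probability at least $1-e^{-C_0d}$, the set $S=\{\ell:|Z_\ell|\le8\sqrt d\}$ satisfies $|S|\ge0.99k$ and $\sum_{\ell\in S}Z_\ell Z_\ell^\top\preceq C(k+d)I$.*

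### 3.3 Analysis of the Lifted Median

We first construct a norm whose median behaves like an average, with the influence of the faulty batches confined to a prescribed body.

**Lemma 6.** *Let $K\subset\mathbb R^{D_0}$ be an origin-symmetric convex body, $4\mid k$, and $\varepsilon\le1/100$. There are a norm on $\mathbb R^{D_0+2}$, encodings, and a linear read-out with the following property. Encode any $u_1,\dots,u_k\in K$, and replace up to $q$ messages arbitrarily. The read-out $\hat u$ of the median satisfies*
$$\hat u\in\sum_{\ell=1}^k w_\ell u_\ell+10\varepsilon K,$$
*where $w$ is a probability vector that is constant on residue classes modulo 4, with all $w_\ell\ge1/(2k)$.*

*Proof.* Rescale so that $K$ lies in the Euclidean ball of radius $\kappa=\varepsilon/100$. Define the norm through its dual unit ball
$$B=\{(v,g)\in K\times\mathbb R^2:\ |(v,g)|\le1\}.$$
Then $\|z\|\le|z|$, with equality if the first block of $z$ lies in $|z|K$.

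Let $e_\ell$ cycle through $(\pm1,0),(0,\pm1)$. Batch $\ell$ sends $z_\ell=(u_\ell/4,e_\ell)$. The read-out of $(y,h)$ is $4y$.

Let $H$ index the unreplaced messages, and let $\Psi$ be the median objective. Obtain $\tilde\Psi$ from $\Psi$ by using Euclidean distance in the terms indexed by $H$. These points are not collinear, so $\tilde\Psi$ is strictly convex. Let $p=(y,h)$ be its minimizer.

*Step 1: $|p|<1/4$.* Let $|p'|=1/4$. For a unit vector $e$, the triangle inequality gives
$$\tfrac12\big(|e-p'|+|e+p'|\big)\ge\sqrt{1+|p'|^2-\langle e,p'\rangle^2}\ge1.$$
For one of the two auxiliary axes, the square root is at least $\sqrt{33/32}$. The replaced messages change $\tilde\Psi(p')-\tilde\Psi(0)$ by at most $2q|p'|$. Therefore
$$\frac{\tilde\Psi(p')-\tilde\Psi(0)}k\ge\frac{\sqrt{33/32}-1}2-\frac\kappa2-\frac\varepsilon2>0.$$
Convexity gives $|p|<1/4$.

*Step 2: $p$ is the median.* The distances $t_\ell=|z_\ell-p|$ lie in $[3/4,4/3]$. Optimality gives $\sum_{\ell\in H}(z_\ell-p)/t_\ell\in qB$. Taking the first block,
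$$4y\in\sum_{\ell\in H}w'_\ell u_\ell+6\varepsilon K,\qquad w'_\ell=\frac{1/t_\ell}{\sum_{j\in H}1/t_j}. \tag{4}$$
In particular $u_\ell/4-y\in0.52K$, which lies in the interior of $\frac34K$. So $\Psi=\tilde\Psi$ near $p$. Thus $p$ is a strict local minimizer of the convex function $\Psi$, and hence its unique minimizer.

*Step 3: the weights.* Put $r_\ell=|e_\ell-h|\in[3/4,5/4]$, and let $w_\ell$ be proportional to $1/r_\ell$ over all $k$ batches. These weights have the stated properties. Set $w'_\ell=0$ outside $H$. Since $r_\ell\le t_\ell\le r_\ell+\kappa$,
$$\sum_\ell|w_\ell-w'_\ell|\le\frac{2\,(4q/3+16\kappa k/9)}{4k/5}\le4\varepsilon.$$
Combining this with (4) proves the lemma. $\square$

The features come from the next lemma, proved in Appendix C. Pairings with complex vectors are bilinear.

**Lemma 7.** *For $\Lambda\ge1$ there are $D_0\le Cde^{5\Lambda}/\varepsilon^3$ and maps*
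$$a:\{|\xi|\le\Lambda\}\to\mathbb C^{D_0},\qquad\phi:\{|x|\le2\}\to\mathbb R^{D_0},$$
*each taking at most $(17\Lambda/\varepsilon)^d$ values, such that $|\langle a(\xi),\phi(x)\rangle-e^{i\langle\xi,x\rangle}|\le\varepsilon$ everywhere.*

**Proof of Theorem 2.** We specify Algorithm 1 on input $(\theta,r)$. Put
$$Q=\max\{M,8\sigma\}\big(r+\sqrt{d/n}\big),\qquad x_\ell=g_\ell(\theta)/Q,\qquad\mu=\nabla F(\theta)/Q.$$
Then $|\mu|\le1$. Since $n\ge d$, we have $\sigma(1+r)\sqrt{d/n}\le Q/8$. Also $\varepsilon\ge1/d$, because $1\le\Lambda^2\le\varepsilon d$. Lemma 5(a) therefore gives
$$\operatorname{Cov}(x_\ell)\preceq I/d,\qquad\mathbb P\{|x_\ell|>2\}\le\varepsilon.$$

Set $\phi(x)=0$ for $|x|>2$. Apply Lemma 6 to $u_\ell=\phi(x_\ell)$ and the body
$$K=\big\{v:\ |v|\le1+\max|\phi|,\ \ |\langle a(\xi),v\rangle|\le2\text{ for all }\xi\big\}.$$

Consider the event that, for every $\xi$ and every residue class modulo 4, the class average of $\langle a(\xi),\phi(x_\ell)\rangle$ is within $\varepsilon$ of its expectation. By Hoeffding's inequality for the real and imaginary parts, it fails with probability at most
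$$16(17\Lambda/\varepsilon)^d\exp(-k\varepsilon^2/128)\le e^{-C_0d}.$$
Here we used $\Lambda/\varepsilon\le d^{3/2}$ and $q^2\ge Ckd\log d$.

The expectation in question is within $2\varepsilon$ of $\mathbb Ee^{i\langle\xi,x_\ell\rangle}$. By Taylor's theorem, the latter is within $\Lambda^2/(2d)\le\varepsilon/2$ of $e^{i\langle\xi,\mu\rangle}$. The term $10\varepsilon K$ in Lemma 6 contributes at most $20\varepsilon$. On the event, therefore,
$$\big|\langle a(\xi),\hat u\rangle-e^{i\langle\xi,\mu\rangle}\big|\le24\varepsilon\qquad\text{for all }|\xi|\le\Lambda. \tag{5}$$

The server chooses any $\hat\mu$ satisfying (5) in place of $\mu$, or $0$ if there is none, and returns $\hat g=Q\hat\mu$. On the event,
$$|e^{it}-1|\le48\varepsilon<2\qquad\text{for all }0\le t\le\Lambda|\hat\mu-\mu|.$$
It follows first that $\Lambda|\hat\mu-\mu|<\pi$, and then that $|\hat\mu-\mu|\le24\pi\varepsilon/\Lambda$.

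The subroutine is thus $(\delta,\Delta)$-accurate with
$$\delta=24\pi\max\{M,8\sigma\}\,\varepsilon/\Lambda,\qquad\Delta=\delta\sqrt{d/n}.$$
For $\Lambda\ge C$ we have $\delta\le L/4$. Since $\Lambda\le\sqrt{\varepsilon d}$, we have $\Delta\ge N^{-1/2}$. Lemma 4 finishes the proof, because $\varepsilon\sqrt{d/n}=q\sqrt{d/(kN)}$. $\square$

### 3.4 Analysis of the Largest-Eigenvalue Median

We do not try to show that the $\lambda_{\max}$-median is close to the honest messages. Instead, we show that its bottom eigenspace is one on which many honest vectors are small.

**Lemma 8.** *Let $r\ge4$. Among $k$ traceless symmetric $r\times r$ matrices $z_\ell$, suppose those indexed by a set $\mathcal I$ with $|\mathcal I|\ge0.9k$ have the form $x_\ell x_\ell^\top-(|x_\ell|^2/r)I$, with $|x_\ell|\le b$. Let $y$ and $V$ be as in steps 3–4 of Algorithm 2. Then there is $\mathcal J\subset\mathcal I$ with $|\mathcal J|\ge0.4k$ such that*
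$$\sum_{\ell\in\mathcal J}\langle x_\ell,v\rangle^2\le\frac{10kb^2}r\qquad\text{for every unit }v\in V.$$

*Proof.* The subgradients of $\lambda_{\max}$ at a matrix are the positive semidefinite matrices of trace one supported on its top eigenspace. Optimality over traceless matrices gives such subgradients $\rho_\ell$ at $z_\ell-y$ whose sum is a multiple of $I$. Taking traces,
$$\sum_{\ell=1}^k\rho_\ell=\frac kr I. \tag{6}$$
In particular $\sum_\ell\operatorname{tr}(P_V\rho_\ell)\le k/4$. Hence
$$\mathcal J=\{\ell\in\mathcal I:\operatorname{tr}(P_V\rho_\ell)\le1/2\}$$
has at least $0.4k$ elements.

Put $A=y-\lambda_{\min}(y)I\succeq0$, and let $\alpha$ be its largest eigenvalue on $V$. Then $A\succeq\alpha(I-P_V)$, and $|Av|\le\alpha$ for unit $v\in V$.

Fix $\ell\in\mathcal J$ and let $\lambda_\ell=\lambda_{\max}(x_\ell x_\ell^\top-A)$. Since $A$ is singular, $\lambda_\ell\ge0$. The matrices $x_\ell x_\ell^\top-A$ and $z_\ell-y$ differ by a multiple of $I$, so
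$$(\lambda_\ell I+A)\rho_\ell=x_\ell x_\ell^\top\rho_\ell. \tag{7}$$
Put $c_\ell=x_\ell^\top\rho_\ell x_\ell$. Taking traces in (7) gives
$$b^2\ge c_\ell=\lambda_\ell+\operatorname{tr}(A\rho_\ell)\ge\lambda_\ell+\alpha/2. \tag{8}$$
Equation (7) and its transpose give $(\lambda_\ell I+A)\rho_\ell(\lambda_\ell I+A)=c_\ell\,x_\ell x_\ell^\top$. Therefore
$$c_\ell\langle x_\ell,v\rangle^2\le2\lambda_\ell^2\,v^\top\rho_\ell v+2(Av)^\top\rho_\ell(Av). \tag{9}$$

If $\alpha>0$, then (8) and (9) yield
$$\langle x_\ell,v\rangle^2\le2b^2\,v^\top\rho_\ell v+\frac4\alpha(Av)^\top\rho_\ell(Av).$$
By (6), the sum over $\mathcal J$ is at most $(k/r)(2b^2+4\alpha)$. This is at most $10kb^2/r$, since $\alpha\le2b^2$ by (8).

If $\alpha=0$, then $Av=0$. When $c_\ell>0$, (9) gives $\langle x_\ell,v\rangle^2\le2b^2v^\top\rho_\ell v$. When $c_\ell=0$, we have $\langle x_\ell,v\rangle^2=v^\top(x_\ell x_\ell^\top-A)v\le\lambda_\ell=0$. Summing again proves the claim. $\square$

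**Proposition 1.** *Suppose $\varepsilon\le1/100$, and some set $S$ with $|S|\ge0.99k$ satisfies*
$$\frac1k\sum_{\ell\in S}(g_\ell-\mu)(g_\ell-\mu)^\top\preceq s^2I.$$
*Then Algorithm 2 takes $O(\log 2d)$ rounds and returns $\hat g$ with $|\hat g-\mu|\le Cs\sqrt{\log 2d}$, even if the faulty set changes every round.*

*Proof.* Fix a stage. By Markov's inequality, at most $0.04k$ indices in $S$ have $|P_E(g_\ell-\mu)|>5s\sqrt r$. In each of the stage's rounds, at least $0.9k$ batches are therefore honest, belong to $S$, and satisfy $|P_E(g_\ell-\mu)|\le5s\sqrt r$.

If a fraction $1-\alpha>1/2$ of the points lie within distance $t$ of a center, their geometric median lies within $\frac{2(1-\alpha)}{1-2\alpha}t$ of it [Min15; CSX17, Lemma 1]. Hence $|\nu-P_E\mu|\le12s\sqrt r$. In the final stage, where $r<4$, this is $O(s)$.

In every other stage, Lemma 8 applies with $b=17s\sqrt r$ and $\mathcal I\subset S$. For unit $v\in V$,
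$$\langle\mu-\nu,v\rangle=\langle x_\ell,v\rangle-\langle g_\ell-\mu,v\rangle.$$
Squaring and averaging over $\mathcal J$ gives
$$\langle\mu-\nu,v\rangle^2\le5\,(10\cdot17^2+1)\,s^2.$$
Thus each stage contributes an error $O(s)$, and these errors lie in mutually orthogonal subspaces. The dimension shrinks by a factor of at most $7/8$ per stage, so there are $O(\log 2d)$ stages. $\square$

**Proof of Theorem 3.** On input $(\theta,r)$, Lemma 5(b) gives the hypothesis of Proposition 1 with $\mu=\nabla F(\theta)$ and $s^2=C(1+r)^2(k+d)/N$. Algorithm 2 is therefore $(\delta,\Delta)$-accurate with
$$\delta=\Delta=C\sqrt{(k+d)\log d/N}.$$
The assumption on $N$ ensures $\delta\le L/4$. Apply Lemma 4. $\square$

**Remark 2 (condition (1) cannot be dropped).** For fixed $\varepsilon$ and arbitrary norms, (1) covers dimensions $D\le ck$. This range is optimal up to a constant.

Apply Lemma 6 with $K$ the $\ell_1$ ball of $\mathbb R^k$, and let $u_\ell$ be plus or minus the $\ell$-th basis vector. The read-out recovers all but $20q$ of the signs. Now let each batch send, one bit per round, a codeword from a binary code of constant rate and relative distance $1/4$. A decoding failure requires errors in at least $1/8$ of the rounds, so it occurs for at most $160q$ batches.

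Take Gaussian mean estimation with $R=1$, $k=n=d$, and $q=k/16000$. With $D=k+2$ and $T=O(d\log d)$, the server obtains the batch means, clipped to $[-9,9]^d$ and rounded to precision $1/N$, with at most $k/100$ decoding errors. It can run Algorithm 2 on these internally. By Lemma 5(b) and Proposition 1, the error is $O(\sqrt{q\log d/N})$ with high probability. This violates (2) for large $d$.

## 4 Application to Linear Regression

Let $y_i=\langle w_i,\theta^*\rangle+\zeta_i$, with independent $w_i\sim N(0,I_d)$ and $\zeta_i\sim N(0,1)$, and use the squared loss. By [CSX17, Section 4], Assumptions 1–2 hold with $L=M=1$ and $\sigma=8$ when $|\theta^*|\le R$. The design matrix of a batch satisfies $\mathbb E\|W\|_{\rm op}\le\sqrt n+\sqrt d\le2\sqrt n$, so this is a Gaussian linear model. All three theorems thus apply to the same problem.

Define the *optimal error* of a family of protocols as the smallest radius that one of them guarantees with probability $2/3$, for all $|\theta^*|\le R$ and all adversaries.

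**Corollary 1.** *Fix $\varepsilon\in(0,1/100]$ and $\gamma>0$, and let constants depend on them. Consider the regression model above with $q=\varepsilon k$, $4\mid k$, and $n\ge d\ge C$.*

*(a) If $d^{1+\gamma}\le D\le\min\{cq,e^{\sqrt d}\}$ and $C\log(RN)\le T\le D$, the optimal error of symmetric median protocols is*
$$\Theta\left(\frac1{\log D}\sqrt{\frac{dq}N}\right).$$

*(b) Let $D=T=d^2$, $q\ge Cd^2$, and $\log(RN)\le d$. The optimal error is $\Theta(\sqrt{dq/N}/\log d)$ for symmetric median protocols, but $O(\sqrt{q\log d/N})$ when the gauge $\lambda_{\max}$ is allowed.*

*Both statements also hold for the worst case over all problems satisfying Assumptions 1–2.*

*Proof.* For the lower bound in (a), use Theorem 1 with $\tau=\beta=\sqrt D$. Condition (1) holds when $c$ is small.

For the upper bound, use Theorem 2 with
$$\Lambda=\min\Big\{\frac{\gamma\log D}{10(1+\gamma)},\ \sqrt{\varepsilon d}\Big\}=\Theta(\log D).$$
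The dimension required is at most $CD^{(1+\gamma/2)/(1+\gamma)}\le D$. The condition $q^2\ge Ckd\log d$ follows from $q\ge d^{1+\gamma}$.

Part (b) follows from (a) with $\gamma=1$ and from Theorem 3. The last sentence holds because the upper bounds use only Assumptions 1–2. $\square$

## 5 Related Work

Minsker [Min15] developed median-of-means estimation in Banach spaces. Dimension-dependent lower bounds for the Euclidean geometric median appear in [LRV16, DKK+16], and Hoang [Hoa24] studies its manipulation in gradient-based learning. The closest lower bound we know is due to Prasad, Balakrishnan and Ravikumar [PBR19]. They show bias of order $\varepsilon\sqrt d$ for Gaussian mean estimators that minimize a smooth convex function of Euclidean distance. These results concern specified rules applied to observations or gradients. Theorem 1 allows arbitrary encodings, decoders and interaction, and every norm satisfying (1).

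The rate in Theorem 3 does not improve on filtering [SX19]. Its purpose is to show that the lower bound fails as soon as symmetry is dropped from the definition of a median.

Several of our tools are borrowed.

- Comparing an adaptive algorithm with a fixed reference transcript is standard for statistical queries [Kea98]. Type constants govern statistical-query mean estimation in general norms [LNRW19].
- Lemma 2 is a version of Pisier's inequality [Pis80]. Its proof uses the polynomial approximation idea of Bourgain and Milman [BM87]; see also [IRR+20].
- The oscillating features in Theorem 2 are inspired by Bourgain's example showing that Pisier's logarithm is necessary [Bou84]. Their dimension reduction follows the approximate-rank argument of [LS09]. Bahmani [Bah21] used characteristic functions for robust mean estimation.
- The recursion on subspaces in Algorithm 2, with its $\sqrt{\log d}$ loss, follows [LRV16]. Equation (6) resembles the isotropy condition in Forster's transform [For02].

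## 6 Discussion

In the regime of Corollary 1, the best norm improves the error of [CSX17] by exactly the order of the logarithm of the message dimension. Symmetry enters the lower bound through the two-sided estimate $|\langle a,w\rangle|\le1$ for a unit vector $a$ and a subgradient $w$. For $\lambda_{\max}$ on traceless $r\times r$ matrices, this pairing is still at most $1$, but it can be as small as $-(r-1)$.

Our results have limits, and they leave several questions open.

- The lower bound needs faulty batches to be able to submit any vector of the message space, and the server to retain only medians. It does not cover a server that validates individual messages or computes the encodings itself.
- For arbitrary norms, the lower bound needs many batches. The counterexample in Remark 2 uses about $d\log d$ rounds. What happens when $k\ll d$, $D=O(d)$, and only logarithmically many medians are computed, each to finite precision?
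- Algorithm 1 is not computationally efficient. Can an efficiently computable norm gain the factor $\log D$?
- Can an asymmetric median avoid the factor $\sqrt{\log d}$ in Theorem 3, or work with $D=O(d)$?

## Appendix A. Proof of Lemma 2

Choose coordinates with $|z|\le\|z\|\le\beta|z|$. Then $|g|\le\beta$. Choose a measurable $a(x)$ with $\|a(x)\|\le1$ and $\langle a(x),U_tg(x)\rangle=\|U_tg(x)\|_*$. Define
$$p(r)=\mathbb E\langle a(X),U_rg(X)\rangle,\qquad-1\le r\le1.$$
We have $|p(r)|\le1$, and we must bound $p(t)$.

The operator $U_r$ multiplies Hermite components of degree $j$ by $r^j$. Since $g$ has mean zero, $p(r)=\sum_{j\ge1}c_jr^j$. By Cauchy–Schwarz,
$$\sum_j|c_j|\le(\mathbb E|a|^2)^{1/2}(\mathbb E|g|^2)^{1/2}\le\beta.$$
Let $p_J$ be the truncation of $p$ at degree $J$. For $|r|\le1/2$,
$$|p(r)-p_J(r)|\le\beta2^{-J}|r|\le|r|/2,$$
so $|p_J|\le5/4$ on this interval. Bernstein's inequality for polynomials gives
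$$|p_J'(r)|\le\frac{5J/4}{\sqrt{1/4-r^2}}\le3J\qquad\text{for }|r|\le1/4.$$
As $p_J(0)=0$, we obtain $p(t)\le(3J+1/2)t\le4Jt$ for $t\le1/4$. For $t>1/4$, use $p(t)\le1$. $\square$

## Appendix B. Proof of Lemma 5

Assumption 2 and independence give $\mathbb Ee^{t\langle Z_\ell,v\rangle}\le e^{t^2/2}$ for unit $v$ and $|t|\le\sqrt n$. This implies the claims on the mean and covariance. Using a $1/2$-net of the sphere of size $5^d$, and $t=\sqrt d$,
$$\mathbb P\{|Z_\ell|>8\sqrt d\}\le5^de^{-4d+d/2}\le e^{-d}.$$
This proves (a). It also gives
$$\mathbb P\{|S|<0.99k\}\le2^ke^{-dk/100}\le\tfrac12e^{-C_0d}\qquad\text{for }d,k\ge C.$$

Let $Z'_\ell=Z_\ell\mathbf 1\{\ell\in S\}$. For $0<x\le8\sqrt d$, taking $t=x/8$ gives $\mathbb P\{|\langle Z'_\ell,v\rangle|>x\}\le2e^{-x^2/10}$. For larger $x$ the probability is zero. Hence $\mathbb E\exp(\langle Z'_\ell,v\rangle^2/20)\le3$. Markov's inequality and a $1/4$-net of size $9^d$ give
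$$\Big\|\sum_\ell Z'_\ell Z_\ell'^\top\Big\|_{\rm op}\le40\,(k\log3+d\log9+x)$$
except with probability $e^{-x}$. Take $x=C_0d+\log2$. $\square$

## Appendix C. Proof of Lemma 7

Round $\xi$ to an $\varepsilon/8$-net of its ball, and $x$ to an $\varepsilon/(4\Lambda)$-net of its ball. Each net has at most $(17\Lambda/\varepsilon)^d$ points, and rounding changes $e^{i\langle\xi,x\rangle}$ by at most $\varepsilon/2$.

Let $\mathcal E(v)=(v^{\otimes j}/\sqrt{j!})_{j\ge0}$ and $h=\sqrt{\Lambda/2}$. Then
$$e^{i\langle\xi,x\rangle}=\langle\mathcal E(i\xi/h),\mathcal E(hx)\rangle.$$
The vector $\mathcal E(hx)$, and the real and imaginary parts of $\mathcal E(i\xi/h)$, have Hilbert norm at most $e^\Lambda$.

By the Johnson–Lindenstrauss lemma, any $m$ vectors in a real Hilbert space admit a linear map into dimension $O(\eta^{-2}\log m)$ that changes each inner product $\langle v,w\rangle$ by at most $\eta|v||w|$. Apply it to the vectors above, over both nets, with $\eta=\varepsilon e^{-2\Lambda}/4$. Their images define $\phi$ and $a$, with additional error at most $\varepsilon/2$. The dimension is
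$$O\big(e^{4\Lambda}\varepsilon^{-2}d\log(17\Lambda/\varepsilon)\big)=O(de^{5\Lambda}/\varepsilon^3).\qquad\square$$
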